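# CORNER GEOMETRY AND MINIMAX EXPONENTS IN PRECONDITIONED GRADIENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reweighting the coordinates of a softmax gradient bandit can lower its worst-case regret from $T^{1-1/K}$ to $\sqrt T$. These two rates do not explain which preconditioners help, or by how much. We show that the controlling quantity is the correlation between the scores of rarely sampled arms at a corner of the probability simplex. It yields a regret lower bound for dense, policy-dependent preconditioners, valid for all bounded history- and horizon-dependent learning rates and baselines. For coordinate weights $w(p_i)$ satisfying a monotonicity and continuity condition, the bound is exact. From every start with distinct logits, the minimax regret exponent is
$$1-\frac1{2+(K-2)\,w(1)/w(0)}.$$
Every exponent in $[1/2,1)$ occurs, and the exponent is $1/2$ exactly when the weights are unbounded. Among dense preconditioners, no constant matrix improves on the identity in the worst case over starts. The natural policy gradient with any fixed positive damping has the same exponent, $1-1/K$, as the plain gradient. A bounded matrix with nonpositive score correlations attains the exponent $1/2$.

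## 1 INTRODUCTION

A policy-gradient method has two kinds of design choices. The learning rate and baseline are scalars, which can be tuned during the run. The preconditioner sets the direction of each update. Anonymous (2026) showed that tuning cannot replace preconditioning. From a neighborhood of one biased start, the best bounded tuning of the plain softmax update has regret $T^{1-1/K}$ up to logarithms. Dividing coordinate $i$ of the update by $\sqrt{p_i}$ restores the exponent $1/2$.

That comparison leaves the design question unanswered. Implementations clip or damp large weights, use dense matrices such as the inverse Fisher information, or inherit a preconditioner from action features. We ask for the best regret that tuning can extract from a given preconditioner.

The answer depends on what happens to a rare arm when another rare arm is penalized. If the two scores are positively correlated, the first arm loses probability too. Removing bad arms then suppresses an undiscovered best arm, and the correlation determines how far.

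**Corner barrier.** A dense, policy-dependent preconditioner with positive correlations at a corner obeys an explicit lower bound, whatever the tuning (Theorem 1).

**Exact exponents.** For coordinate weights, one learning-rate rule matches this bound (Theorem 2). The exponent depends on the weight function only through $w(1)/w(0)$. The two exponents of Anonymous (2026) correspond to the ratios one and zero.

**Dense preconditioners.** The identity is the unique best constant preconditioner, up to equivalence (Theorem 3). Any damping removes the natural gradient's advantage in the exponent (Theorem 4). Bounded dense matrices can nevertheless attain square-root regret (Proposition 5).

### Related work and the missing comparison across geometries

**From one geometry to a formula.** Baudry et al. (2025), Lattimore (2026b) and Jia & Ouyang (2026) bound the regret of the plain update for particular learning rates. Lattimore (2026a) shows, in a diffusion model, how eliminating poor arms can favor the wrong near-optimal arm. Anonymous (2026) introduces the minimax problem over tunings and is the closest work. We use its model, a version of its hard instance, and its division of states by whether outside arms or the true gap dominate the drift. Its lower-bound proof uses conservation of the logit sum and an outcome-wise identity specific to the plain update. Neither is available here, so a different potential is needed.

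**Convergence under other geometries.** Natural gradients (Kakade, 2001; Agarwal et al., 2021), alternative parameterizations (Mei et al., 2020) and gated updates (Mei & Osband, 2026) accelerate optimization with exact gradients. For linear features, Mei et al. (2023) and Lin et al. (2025) give convergence conditions and examples of failure. Ren & Sutherland (2025) describe how negative gradients drain unlikely outputs of a language model. These works do not determine regret after optimizing over tunings. Borrowed proof ideas are credited where they are used.

## 2 Preliminaries and problem formulation

**Bandit interaction and regret.** There are $K\ge3$ arms with IID rewards in $[0,1]$, means $\mu_i$ and a unique best arm. In round $t$ the agent draws $I_t\sim p_t=\mathrm{softmax}(\theta_t)$ and receives $Y_t$. Write
$$J=\sum_ip_i\mu_i,\qquad r=\max_i\mu_i-J,\qquad q=1-\max_ip_i,\qquad L_T=1+\log T.$$
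The regret is $R_T=\mathbb E\sum_{t\le T}r_t$. The most probable arm is the *leader*, and the next most probable is the *runner-up*.

**Preconditioned updates.** A preconditioner assigns a symmetric matrix $P(p)$ to each policy. From a finite start $\theta_1=\vartheta$, the update is
$$\theta_{t+1}=\theta_t+\eta_t(Y_t-b_t)P(p_t)(e_{I_t}-p_t),\qquad 0\le\eta_t\le u,\quad|b_t|\le B.\tag{1}$$
The bounds $u>0$ and $B\ge0$ are fixed. A *controller* chooses $(\eta_t,b_t)$ before the action. It may use the history, private randomness and $T$, but it does not know the instance. Define
$$\mathcal M_P(T;\vartheta)=\inf_{\text{controllers}}\ \sup_{\text{instances}}R_T.$$
The *minimax exponent* is $\lim_T\log\mathcal M_P/\log T$.

Let $\mathbb E_t$ condition on everything known before action $t$. The mean increment in (1) is $\eta Pg$, where, for any arm $\ell$,
$$g=\nabla_\theta J=\sum_kp_k(\mu_k-\mu_\ell)(e_k-p),\qquad g_i=p_i(\mu_i-J).\tag{2}$$

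**The score kernel.** Call $P$ *regular* if it is Hölder continuous on the closed simplex, with some exponent $\gamma\in(0,1]$, and $v^\top P(p)v>0$ for every $p$ and every nonzero $v\perp\mathbf1$. Its score kernel is
$$G_{jk}(p)=(e_j-p)^\top P(p)(e_k-p).$$
This is the rate at which $\log p_j$ changes when arm $k$ is rewarded. The *corner kernel* $G^\ell=(G_{jk}(e_\ell))_{j,k\ne\ell}$ is positive definite. If $P$ treats arm labels symmetrically, then $G^\ell$ is a multiple of $(1-\rho)I+\rho\mathbf1\mathbf1^\top$. We call $\rho$ the *corner correlation*.

Constants $c,C>0$ may change between lines. They may depend on $K,P,u,B,\vartheta$, but never on $T$, the instance or the controller. Regret bounds are asserted for all sufficiently large $T$.

**Table 1:** Minimax exponents, for fixed $M\ge1$, $0<s\le1$ and $\varepsilon>0$. The last row is a lower bound on an open set of starts. The other rows are exact at every start with distinct logits.

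| Preconditioner | $\rho$ | Exponent |
|---|---|---|
| Identity | $1/2$ | $1-1/K$ |
| Clipped weights $\min\{p_i^{-1/2},M\}$ | $1/(M+1)$ | $1-M/(2M+K-2)$ |
| Damped weights $1/(p_i^s+\varepsilon)$ | $\varepsilon/(1+2\varepsilon)$ | $1-(1+\varepsilon)/(2+K\varepsilon)$ |
| Singular weights, such as $2+\log(1/p_i)$ | $0$ in the limit | $1/2$ |
| Damped natural gradient | $1/2$ | $1-1/K$ |
| Projection orthogonal to $p$ | $0$ | $1/2$ |
| Any constant regular matrix | varies | at least $1-1/K$ |

## 3 Why positive corner correlation imposes a limit

**Penalizing bad arms suppresses the best arm.** Suppose arm 2 has nearly all the probability, arm 1 is better by $\delta$, and the other arms are much worse. Normalize the corner kernel to have unit diagonal, and let $\rho>0$. A penalty of size $s$ on each bad arm $k$ lowers $\log p_1$ by $(K-2)\rho s$. It lowers $\log(p_k/p_1)$ by $(1-\rho)s$. The signal from arm 1 competes with these penalties only when $p_k\approx\delta p_1$. By then
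$$p_1\approx\delta^\kappa,\qquad\kappa=\frac{(K-2)\rho}{1-\rho}.\tag{3}$$
Detecting the gap takes about $\delta^{-2}$ pulls of arm 1, hence $\delta^{-2-\kappa}$ rounds. Equating this with $T$ suggests regret $T^{1-1/(2+\kappa)}$.

**The class-level result.** This calculation ignores noise, which a controller with large steps could try to exploit. The next theorem shows that doing so cannot improve the exponent.

Call $P$ *self-reinforcing at $\ell$* if, for each $x>0$, there is $c>0$ such that
$$(e_\ell-e_j)^\top P(p)(p-e_k)\ge c\quad\text{for all }j,k\ne\ell,\quad\text{whenever }p_\ell\ge e^x\max_{i\ne\ell}p_i.\tag{4}$$
In words, penalizing any other arm widens every lead of arm $\ell$.

**Theorem 1 (Corner barrier).** *Let $P$ be regular, and suppose all entries of $G^\ell$ are positive. Put $H=(G^\ell)^{-1}$. Suppose some $i\ne\ell$ has $H_{ik}\le0$ for all $k\ne i,\ell$, and*
$$\lambda:=\frac1{H_{ii}}\sum_{k\ne\ell}H_{ik}\ge0.$$
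*Then $\lambda<1$, and there is $q_0>0$ such that every start with $p_\ell\ge1-q_0$ satisfies*
$$\mathcal M_P(T;\vartheta)\ge c\,T^{1/(1+\lambda)}/L_T^3.$$
*If $P$ is also self-reinforcing at $\ell$, the bound holds at every start whose unique leader is $\ell$.*

For a symmetric corner kernel with $\rho>0$, the diagonal and off-diagonal entries of $H$ are proportional to $1+(K-3)\rho$ and $-\rho$. The hypotheses on $G^\ell$ and $H$ then hold automatically, with $\lambda=1/(1+\kappa)$. The exponent is $1-1/(2+\kappa)$, as (3) predicts.

**Proof idea: charge recovery to its own variance.**

*Step 1. Use one potential to stay in the corner.* We construct a Lipschitz potential $W$ whose positivity forces arm 2 to dominate. Its concave terms stop bad arms from returning through noise.

*Step 2. Square the potential.* The gap contributes drift of order $-\eta\delta p_1$ to $W$, while pulls of arm 1 contribute a second moment of order $\eta^2p_1$. For every $\eta$, the expected relative decrease of $W^2$ is therefore $O(\delta^2p_1)$. The same second moment absorbs the errors caused by the variation of $P$.

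*Step 3. Locate the decrease.* A decrease is possible only when every bad arm is much rarer than arm 1. At such states the corner kernel forces $\delta^2p_1=O(1/T)$. Hence $W$ stays positive for $T$ rounds with probability at least $c/L_T^2$. Appendix A gives the proof.

## 4 The exact exponent of a coordinate weighting

Let $P_w(p)=\mathrm{diag}(w(p_1),\dots,w(p_K))$ for a function $w:(0,1]\to(0,\infty)$. Call $w$ *admissible* if $p^{1-a}w(p)$ is nondecreasing for some $a>0$, and one of the following holds.

- **Bounded type:** $w$ extends to a positive Hölder continuous function on $[0,1]$.
- **Singular type:** $a=1/2$ is allowed and $w(p)\to\infty$ as $p\to0$. We then write $w(0)=\infty$.

The monotonicity condition says that, of two arms with equal means, the more probable one moves faster on average. All weights in Table 1 are admissible. So are the weights $p^{-s}$, $0<s\le1/2$, of Anonymous (2026).

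**Theorem 2 (Exact exponent).** *Let $w$ be admissible, let $\vartheta$ have distinct coordinates, and put $\kappa=(K-2)w(1)/w(0)$. The minimax exponent of $P_w$ is $1-1/(2+\kappa)$. For bounded type,*
$$c\,T^{1-1/(2+\kappa)}/L_T^3\le\mathcal M_{P_w}(T;\vartheta)\le C\,T^{1-1/(2+\kappa)}L_T^3.$$
*The upper bound is attained by the following controller, which does not depend on $w$:*
$$b_t=0,\qquad\eta_t=\frac u{L_T^2\sqrt{1+Tq_t}}.\tag{5}$$
*For singular type, $c\sqrt T\le\mathcal M_{P_w}(T;\vartheta)\le T^{1/2+o(1)}$ at every finite start.*

An admissible weighting therefore has exponent $1/2$ if and only if it is unbounded. Arbitrarily slow divergence suffices. Any fixed clipping level costs a polynomial factor, which no tuning recovers.

**Proof idea: the path stays near the corners.**

*Step 1. Remove the noise.* Under (5), the martingale part of the logits tends to zero uniformly over the horizon, with high probability. The rest of the argument is pathwise.

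*Step 2. Separate similar arms.* Of two arms with nearly equal means, only the one that starts higher can rise far. Consequently the logits travel only a bounded distance while two arms share the lead. This is why intermediate values of $w$ do not affect the exponent.

*Step 3. Recover a conservation law.* Near corner $\ell$, the quantity $\theta_\ell/w(1)+\sum_{k\ne\ell}\theta_k/w(0)$ is almost constant, and Step 2 makes the errors summable. While $r\ge\delta$, no logit falls far below $\log\delta$. The best arm therefore keeps probability at least $c\delta^\kappa$, matching (3). Appendix B gives the proof.

## 5 Dense preconditioners and the cost of damping

**Constant matrices.** A log-linear policy with feature matrix $\Phi$ follows (1) with $P=\Phi\Phi^\top$. This matrix is regular when the features are affinely independent. With $\Pi=I-\mathbf1\mathbf1^\top/K$, only $\Pi P\Pi$ affects the policy.

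**Theorem 3 (No constant matrix helps).** *For every constant regular $P$ there are $\alpha\ge1-1/K$ and a nonempty open set of starts on which $\mathcal M_P(T;\vartheta)\ge cT^\alpha/L_T^3$. One can take $\alpha>1-1/K$ unless $\Pi P\Pi$ is a multiple of $\Pi$.*

**Damped natural gradients.** The Fisher matrix is $F(p)=\mathrm{diag}(p)-pp^\top$. It is usually damped before inversion (Martens, 2020). Since $F$ vanishes at every corner, only the damping term remains there.

**Theorem 4 (Damping restores the plain exponent).** *Fix $\varepsilon>0$ and let $P=(F+\varepsilon I)^{-1}$. At every start with a unique leader,*
$$c\,T^{1-1/K}/L_T^3\le\mathcal M_P(T;\vartheta)\le C\,T^{1-1/K}L_T^3.$$

The form of the damping matters. Without damping, the natural gradient and the weights $1/p_i$ give the same policy update. For $K=10$ and $\varepsilon=10^{-3}$, the matrix $(F+\varepsilon I)^{-1}$ has exponent $0.9$. The weights $1/(p_i+\varepsilon)$ have exponent about $0.502$.

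**Recovery without large weights.** An admissible weighting can remove the corner correlation only by diverging. A dense matrix can remove it directly.

**Proposition 5.** *If $P$ is regular and $G_{jk}(p)\le0$ for all $p$ and all $j\ne k$, then (5) gives $R_T\le C\sqrt T L_T^3$ from every finite start. An example is $P(p)=I-pp^\top/\|p\|_2^2$.*

The mean flow of this example is that of log-barrier mirror descent (see Wei & Luo, 2018). Appendix C proves the results of this section.

## 6 Discussion and conclusion

Positive correlation between rare scores gives a polynomial barrier to every bounded tuning. For admissible coordinate weights and for the damped natural gradient, that correlation determines the minimax exponent exactly.

**Scope and next questions.** *Geometry.* For a general dense preconditioner, Theorem 1 is only a lower bound, since other faces of the simplex may also matter. *Initialization.* The lower bounds above $\sqrt T$ do not cover uniform logits. *Horizon.* Our controllers know $T$, and their logarithmic factors are not optimized. For inverse-power weights, the anytime bounds of Anonymous (2026) remain sharper. *Finite scales.* The preconditioner is fixed as $T\to\infty$. Constants deteriorate as the damping vanishes, so the exponents do not rank methods at a given horizon.

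---

## SUPPLEMENTARY MATERIAL: READING GUIDE

Appendix A proves Theorem 1, Appendix B proves Theorem 2, and Appendix C treats dense preconditioners. We write $L=L_T$, $\Delta X=X_{t+1}-X_t$ and $x^\pm=\max\{\pm x,0\}$. Round indices are omitted in one-step calculations, so $p_1$ denotes the probability of arm 1.

## A THE CORNER BARRIER

Relabel so that $i=1$ and $\ell=2$. Write $G=G^\ell$ and $O=\{3,\dots,K\}$. The sign assumption gives $\lambda\le1$. Equality would force $H_{1k}=0$, and hence $G_{1k}=0$, for all $k\in O$. Thus $\lambda<1$.

Use Bernoulli rewards with
$$\mu_1=\tfrac12+\delta,\qquad\mu_2=\tfrac12,\qquad\mu_k=\tfrac14\ (k\in O),\qquad\delta=\frac{\beta\,T^{-\lambda/(1+\lambda)}}{32L}.$$
The constant $\beta\in(0,1)$ is chosen in A.3. Put $z=\sum_{k\in O}p_k$. Since $J=\frac12+\delta p_1-z/4$, for $z\le1/2$ we have
$$0\le g_1\le p_1(\delta+z),\qquad-p_k\le g_k\le-p_k/8\quad(k\in O).\tag{6}$$

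### A.1 Coordinates and the potential

For $k\ne2$, let $x_k=\theta_2-\theta_k$, with initial value $x_k^0$. Put
$$v=H(x-x^0),\qquad\xi=\eta(Y-b),\qquad\chi_k=\mathbf1\{I_t=k\}-p_k.$$
The score equals $\sum_{k\ne2}\chi_k(e_k-e_2)$. While arm 2 leads, Hölder continuity therefore gives
$$\Delta v=-\xi(I+\Xi)\chi,\qquad\|\Xi\|\le Cq^\gamma,\tag{7}$$
where $\Xi$ depends only on $p$. Also $\mathbb E_t[\xi\chi_k]=\eta g_k$, $\mathbb E_t\chi_k^2\le p_k$ and $\mathbb E_t\|\chi\|_1\le2q$.

Choose $m>0$ and $A\ge1$ so that all entries of $G$ lie in $[2m,2mA]$. Assume $L\ge2A$. For a small constant $0<\alpha\le\min\{1,\gamma m\}$, define
$$f(y)=\frac yL-\frac A\alpha\log(1+e^{-\alpha y}).$$
Direct calculation gives
$$\frac1L+\frac12e^{-\alpha y^+}\le f'(y)\le A+1,\qquad|f''|\le\alpha f',\qquad f(y)\le\frac{y^+}L-Ay^-.\tag{8}$$
Let $D$ be a constant upper bound for $(A+1)\|\Delta v\|_1$, and set
$$W=2D+v_1+\sum_{k\in O}\big(f(v_k)-f(0)\big),\qquad V=\sum_{k\in O}v_k^+.$$
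Then $W$ starts at $2D$ and $|\Delta W|\le D$. Let $\tau$ be the first round with $W\le0$.

With $D'=2D-(K-2)f(0)$, (8) implies
$$v_1\ge W-D'-V/L+A\sum_{k\in O}v_k^-.\tag{9}$$
Substitute this into $x=x^0+Gv$. In each coordinate, every $v_k^-$ has a nonnegative coefficient and every $v_k^+$ has coefficient at least $m$. Before $\tau$, it follows that $x_j\ge x_j^0-2mAD'+m(W+V)$, and so
$$q\le\sum_{j\ne2}e^{-x_j}\le\bar q\,e^{-m(W+V)},\qquad\bar q=2q_0e^{2mAD'}.\tag{10}$$
We choose $\alpha$ first. We then choose $q_0\le1/2$ so that $\bar q\le1/2$ and $\bar q$ is as small as A.2 requires. Neither choice depends on $\beta$, $T$ or $x^0$.

### A.2 Drift of the squared potential

Work before $\tau$, where $q=p_1+z$. By (6) and (7),
$$|\mathbb E_t\Delta v_k+\eta g_k|\le C\eta q^\gamma(z+\delta p_1),\qquad\mathbb E_t(\Delta v_k)^2\le C\eta^2\big(p_k+q^\gamma(z+p_1)\big).$$
If $\alpha D\le1$, then $f'$ changes by at most a factor $e$ over one step. Taylor's theorem gives
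$$\Delta f(v_k)\ge f'(v_k)\big(\Delta v_k-2\alpha(\Delta v_k)^2\big).$$
Since $\eta\le u$, a sufficiently small $\alpha$ yields
$$\mathbb E_t\Delta W\ge\frac\eta{16}\sum_{k\in O}f'(v_k)p_k-\eta p_1(\delta+z)-C\eta q^\gamma(z+\delta p_1)-C\eta^2q^\gamma p_1.$$
By (8), the sum is at least $(1/L+e^{-\alpha V}/2)z$. By (10), $p_1\le q^\gamma\le\bar q^\gamma e^{-\alpha V}$. For small $\bar q$, therefore,
$$\mathbb E_t\Delta W\ge\eta\Big(\frac z{16L}-2\delta p_1\Big)-C\eta^2q^\gamma p_1.\tag{11}$$

When arm 1 is pulled, (7) gives $\Delta v=-\xi(e_1+O(q^\gamma))$. Since $f$ is Lipschitz, $|\Delta W|\ge|\xi|/2$ for small $\bar q$. The reward variance of arm 1 is at least $3/16$. Hence, for every baseline,
$$\mathbb E_t(\Delta W)^2\ge\tfrac3{64}\eta^2p_1.$$
By (10), $Wq^\gamma\le C\bar q^\gamma$. For small $\bar q$, the last term of (11), multiplied by $2W$, thus has size at most $\eta^2p_1/64$. We obtain
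$$\mathbb E_t\Delta(W^2)\ge2W\eta\Big(\frac z{16L}-2\delta p_1\Big)+\frac{\eta^2p_1}{32}.\tag{12}$$
The right side is nonnegative if $z\ge32L\delta p_1$. In all cases, dropping $z$ and minimizing over $\eta$ shows that it is at least $-128\delta^2p_1W^2$.

### A.3 Survival

Consider a round before $\tau$ with $z<32L\delta p_1$. Every $k\in O$ then satisfies
$$x_k-x_1\ge\Lambda:=\frac\lambda{1+\lambda}\log T+\log\frac1\beta.$$
The numbers $H_{1k}$, $k\in O$, are nonpositive and sum to $-(1-\lambda)H_{11}$. Hence
$$v_1\le C\|x^0\|+H_{11}\big(\lambda x_1-(1-\lambda)\Lambda\big).$$

Suppose $x_1<\frac{1-\lambda}{1+\lambda}\log T$. The last bound is then at most $C\|x^0\|-H_{11}(1-\lambda)\log(1/\beta)$. On the other hand, (10) gives $V\le x_1/m\le L/m$, so (9) gives $v_1\ge-D'-1/m$. Choose $\beta$ small enough that these two bounds conflict. One choice serves every $x^0$ in a given bounded set.

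At such rounds, therefore, $p_1\le T^{-(1-\lambda)/(1+\lambda)}$ and $128\delta^2p_1\le1/(8T)$. By (12), every round before $\tau$ satisfies $\mathbb E_tW_{t+1}^2\ge(1-\frac1{8T})W_t^2$. Thus $\mathbb EW_{T\wedge\tau}^2\ge2D^2$. Since $W_\tau^2\le D^2$,
$$\mathbb E[W_T^2;\ \tau>T]\ge D^2.\tag{13}$$

Before $\tau$, (7) and (10) also give $\mathbb E_t\Delta e^{mW}\le Ce^{mW}q\le C$. So $\mathbb Ee^{mW_{T\wedge\tau}}\le CT$. On $\{W_T>4L/m\}$ we have $W_T^2\le Ce^{-2L}e^{mW_T}$, so this event contributes $o(1)$ to (13). Consequently
$$\mathbb P(\tau>T)\ge c/L^2.\tag{14}$$
While arm 2 leads, $r\ge\delta/K$. Hence $R_T\ge c\delta T/L^2$, which proves the first assertion. The constant in (14) is uniform over controllers and over bounded sets of $x^0$ with $p_2\ge1-q_0$.

### A.4 Reaching the corner

Now assume (4), and let $2x_*=\min_jx_j^0>0$. We steer the process under an auxiliary law with bounded likelihood ratio. A different change of the joint action and reward law appears in Appendix D of Anonymous (2026).

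Define a *favorable outcome* and a scale $s_t$ as follows:

- If $b_t\le1/2$, the outcome is $(I_t,Y_t)=(2,1)$, and $s_t=q_t$.
- If $b_t>1/2$, the outcome is $(I_t,Y_t)=(3,0)$, and $s_t=1$.

We have the identities
$$e_2-p=\sum_{k\ne2}\frac{p_k}{p_2}(p-e_k),\qquad g=\frac14\sum_{k\in O}p_k(p-e_k)-\delta p_1(p-e_1).$$
By (4) and boundedness of $P$, there are constants $c_1,C_1,c_2$ with two properties on $\{\min_jx_j\ge x_*\}$. The favorable outcome raises every $x_j$ by an amount in $[c_1,C_1]\eta s$. If $\delta\le c_2z$, the true mean increment of every $x_j$ lies in $[c_1,C_1]\eta z$.

Under $\mathbb Q$, impose the favorable outcome with probability $\pi_t=\min\{1,N\eta_t\}$, and otherwise use the true law. The controller is unchanged. Define a clock by
$$S_1=0,\qquad\Delta S=\eta\big(\pi s+(1-\pi)z\big)\in[\eta z,u].$$
The $\mathbb Q$-drift of each $x_j$ then lies in $[c_1,C_1]\Delta S$. Its conditional variance is zero if $\pi=1$. Otherwise it is at most $C\eta^2s\le C\Delta S/N$.

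Choose $S_*$ so that $\min_jx_j\ge c_1S_*$ implies $q\le q_0$. Let $\mathcal B$ be the box
$$x_*\le x_j\le\max_kx_k^0+x_*+C_1(S_*+u)\qquad(j\ne2).$$
On $\mathcal B$ every arm has probability at least some $p_*>0$. Choose $\beta$ as in A.3 for this box, and take $T$ large enough that $\delta\le c_2p_*$.

Stop when $S\ge S_*$, when $t=T$, or when the $\mathbb Q$-martingale part of some $x_j$ exceeds $x_*$ in absolute value. By induction, the state lies in $\mathcal B$ before stopping. By Chebyshev's inequality, the third cause has $\mathbb Q$-probability at most $C(S_*+u)/(Nx_*^2)$. Fix $N$ so that this is at most $1/2$.

Each factor of $d\mathbb Q/d\mathbb P$ is at most $1+2N\eta_t/p_*$. Before stopping, $\sum\eta_t\le(S_*+u)/p_*$. The stopped likelihood ratio is therefore bounded by a constant, and the third cause is avoided with $\mathbb P$-probability at least $c$.

On that event, arm 2 has led throughout. Either the horizon is reached, or the state is in $\mathcal B$ with $q\le q_0$. In the second case, apply (14) conditionally on the history. Arm 2 thus leads for all $T$ rounds with probability at least $c/L^2$. This proves Theorem 1. ∎

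## B COORDINATE WEIGHTS: COMPLETE PROOF

In all upper bounds, arm 1 denotes the best arm. For a function $\Psi$ of the logits, write $\dot\Psi=\nabla\Psi^\top Pg$. Call $\Psi$ *tame* if its first two derivatives are bounded independently of the instance and $T$. The functions $\theta_i$, $\log p_i$, $\log r$ and $\log(r+1/T)$ are tame, because each is a difference of log-sum-exp functions with nonnegative weights. Note that $\dot r=-g^\top Pg\le0$.

### B.1 Removing the noise

**Lemma 6.** *Suppose $\|\Delta\theta_t\|\le C\sigma$ and $\sum_{t\le T}\mathbb E_t\|\Delta\theta_t\|^2\le C\sigma^2$ for a deterministic $\sigma\le1$. For tame $\Psi$, with probability at least $1-1/T$,*
$$\Big|\Psi(\theta_t)-\Psi(\vartheta)-\sum_{n<t}\eta_n\dot\Psi(\theta_n)\Big|\le C\sigma L\qquad(t\le T+1).$$

*Proof.* Taylor's theorem gives $\sum_t|\mathbb E_t\Delta\Psi-\eta_t\dot\Psi|\le C\sigma^2$. The martingale part has increments at most $C\sigma$ and total conditional variance at most $C\sigma^2$. By Freedman (1975), a martingale with increments at most $b$ and total conditional variance at most $v$ leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2v+2bx))$. Take $x=C\sigma L$ with $C$ large. ∎

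For regular $P$ we have $\mathbb E_t\|\Delta\theta\|^2\le C\eta^2q$, so (5) satisfies the lemma with $\sigma=L^{-2}$. Each proof below applies the lemma to a bounded number of functions. The exceptional events add $O(1)$ to the regret, and we work outside them.

For coordinate weights, put $h_i=p_iw(p_i)$ and define the compensated logits $y$ by
$$y_{i,1}=\vartheta_i,\qquad\Delta y_i=\eta\,w(p_i)g_i=\eta h_i(\mu_i-J).$$
Admissibility gives
$$h_k/h_j\le(p_k/p_j)^a\qquad\text{when }p_k\le p_j.\tag{15}$$
The best arm's coordinate is nondecreasing, with increments at most one for large $T$. Comparison with an integral gives, for each fixed $s>0$,
$$\sum_te^{-sy_{1,t}}\Delta y_{1,t}\le C.\tag{16}$$
Let $t_i$ be the first round with $J\ge\mu_i$, possibly infinite. The coordinate $y_i$ increases before $t_i$.

### B.2 Bounded weights

Use (5). Lemma 6 gives $\|\theta_t-y_t\|\le C/L$. Call $d_t=\eta_t\|g_t\|_1$ the *length* of round $t$, and add lengths over sets of rounds. Since $\sum_ig_i=0$,
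$$c\|\Delta y_t\|_1\le d_t\le C\sum_i(\Delta y_{i,t})^+,\qquad d_t=o(1).\tag{17}$$

**Step 1. Ascent at a fixed scale.** We claim there is a constant $\beta>0$ such that
$$J_t\ge J_s+c\|g_s\|_1\quad\text{whenever }[s,t)\text{ has length at least }\beta.\tag{18}$$
We use the non-uniform smoothness observed by Mei et al. (2021). From $\partial g_i/\partial\theta_j=\mathbf1\{i=j\}g_i-p_jg_i-p_ig_j$ and Grönwall's inequality,
$$\|g(\theta')-g(\theta)\|_1\le\big(e^{3\|\theta'-\theta\|_\infty}-1\big)\|g(\theta)\|_1.$$

First suppose $[s,t)$ has length in $[\beta,3\beta]$. Its iterates, and the segment from $\theta_s$ to $\theta_t$, lie within $C\beta$ of $\theta_s$. On that set $g$ differs from $g_s$ by at most $C\beta\|g_s\|_1$. For small $\beta$ and $s\le n<t$,
$$\langle g_s,\Delta y_n\rangle\ge\eta_ng_n^\top P_w(p_n)g_n-C\beta\|g_s\|_1d_n\ge c\|g_s\|_1d_n.$$
Integrating along the segment gives $J_t-J_s\ge(c\beta-C\beta^2-C/L)\|g_s\|_1$. This proves (18) for small fixed $\beta$ and large $T$. A longer interval splits into intervals of this kind.

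An interval of length less than $\beta$ changes each probability by at most a factor two, after decreasing $\beta$ if necessary. Together with (18), this gives
$$r_t\le2r_s\qquad(s\le t).\tag{19}$$
A second consequence of (18) is:

**(U)** If $t\ge t_i$ and $J_t<\mu_i$, then $[t_i,t)$ has length less than $\beta$. In particular, the upward moves of $y_i$ from $t_i$ onward total at most $C$.

This is a quantitative form of the eventual monotonicity of logits used by Agarwal et al. (2021).

**Step 2. Two high arms have different means.** We claim there are constants $y_*$ and $c_0>0$ such that, for $j\ne k$,
$$\min\{y_{j,t},y_{k,t}\}>y_*\quad\Longrightarrow\quad|\mu_j-\mu_k|\ge c_0r_t.\tag{20}$$
Let $4s_0=\min_{i\ne j}|\vartheta_i-\vartheta_j|>0$. Suppose $\vartheta_j>\vartheta_k$ and $|\mu_j-\mu_k|<c_0r_t$. By (19), $|\mu_j-\mu_k|<2c_0r_n$ for all $n\le t$. Consider the rounds before $t$ that precede the first time $y_k>y_*$. In each of them,
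$$\Delta y_k=\frac{h_k}{h_j}\Delta y_j+\xi,\qquad\xi=\eta h_k(\mu_k-\mu_j),\qquad|\xi|\le Cc_0e^{y_*-y_1}\Delta y_1.$$
By (16), once $y_*$ is fixed we can choose $c_0$ so that $\sum|\xi|\le s_0$.

Let $Z$ start at $\vartheta_j-\vartheta_k$ and have increments $(1-h_k/h_j)\Delta y_j$. Then $\theta_j-\theta_k\ge Z-2s_0$. Before $t_j$ we have $\Delta y_j\ge0$. By induction and (15), during those rounds $Z$ is nondecreasing, $Z\ge4s_0$, and $h_k/h_j\le e^{-aZ/2}$. Therefore
$$\sum_{n<t_j}\frac{h_k}{h_j}\Delta y_j\le\sum_{n<t_j}\frac{\Delta Z}{e^{aZ/2}-1}\le C.$$
By (U), any later round with $\Delta y_j>0$ lies within length $\beta$ of $t_j$. There $\theta_j-\theta_k\ge-C$, so $h_k/h_j\le C$, and these rounds contribute at most $C$.

Neither bound depends on $y_*$ or $c_0$. Thus $y_k\le\vartheta_k+C+s_0$ after each round considered. Taking $y_*$ larger than this for every $k$ shows that $y_k$ does not exceed $y_*$ by time $t$. This proves (20).

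**Step 3. Little length is spent away from corners.** In a given round, let $\ell$ be the leader and $m$ the runner-up, so $q\le Kp_m$. Call the round *high* if $\min\{y_\ell,y_m\}>y_*$, and *low* otherwise.

In a low round, $\theta_m\le C$ and $\theta_1\ge-C$. Hence $p_m\le Cp_1$ and $\|g\|_1\ge p_1r\ge cqr$. In a high round, (20) gives $\|g\|_1\ge p_m|\mu_\ell-\mu_m|\ge cqr$. In every round, therefore,
$$\|g\|_1\ge c\,(q+p_1)\,r.\tag{21}$$

We next show that, for each integer $n\ge1$, the rounds with $q\ge e^{-n}$ have total length at most $Cn$.

In a low round with $q\ge e^{-n}$, every coordinate satisfies $y_i\le n+C$. By (U), the upward moves that one coordinate makes below this level total at most $n+C$. By (17), these rounds have length at most $Cn$.

For high rounds, fix the pair $(\ell,m)$, and put $\Gamma=|\mu_\ell-\mu_m|$ and $X=J-\mu_\ell$. Since $p_\ell\ge1/K$, we have $\mu_1-\mu_\ell\le Kr$. So $|X|\le Kr\le C\Gamma$ by (20). Also
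$$\|g\|_1\ge c\big(|X|+e^{-n}\Gamma\big).$$
By (18), $\operatorname{arsinh}(e^nX/\Gamma)$ increases by at least a constant between any two such rounds separated by length $\beta$ or more. Its range over these rounds has size at most $Cn$. A greedy selection of $\beta$-separated rounds therefore has at most $Cn$ members. Each member accounts for length at most $2\beta$. Summing over pairs proves the claim.

Summing over $n$ now gives
$$\sum_{t\le T}q_t^\gamma d_t\le\sum_{n\ge1}Cn\,e^{-\gamma(n-1)}\le C.\tag{22}$$

**Step 4. Approximate conservation.** Define
$$\Phi(y)=\frac1{w(0)}\sum_iy_i+\Big(\frac1{w(1)}-\frac1{w(0)}\Big)\max_iy_i.$$
We have exactly $\sum_i\Delta y_i/w(p_i)=\eta\sum_ig_i=0$. If $q\le1/4$, the leader maximizes both $y_t$ and $y_{t+1}$. Subtracting the exact identity and using Hölder continuity then gives $|\Delta\Phi|\le Cq^\gamma d_t$. For $q>1/4$ the same bound follows from (17). By (22),
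$$\Phi(y_t)\le C\qquad(t\le T+1).\tag{23}$$

Put $\delta=T^{-1/(2+\kappa)}$. Let $\tau$ be the first round with $r<\delta$, or $T+1$ if there is none. If $t<\tau$ and $y_k\le\log\delta$, then
$$|\Delta y_k|\le C\eta p_k\le C\eta\delta e^{-y_1}p_1\le Ce^{-y_1}\Delta y_1.$$
By (16), every coordinate satisfies $y_k\ge\log\delta-C$ up to time $\tau$.

If $y$ is maximized at $\ell\ne1$, then (23) and $y_1\ge\vartheta_1$ give
$$\frac{y_\ell}{w(1)}\le\frac{K-2}{w(0)}\log\frac1\delta+C.$$
If $y$ is maximized at arm 1, then $p_1\ge c$, and (23) gives $y_1\le CL$. In both cases,
$$p_{1,t}\ge c\delta^\kappa,\qquad\max_iy_{i,t}\le CL\qquad(t\le\tau).\tag{24}$$

**Step 5. Regret.** By (17), (U) and (24), $\sum_{t<\tau}d_t\le CL$. Since $\delta^\kappa\ge1/T$, equations (5), (21) and (24) give, for $t<\tau$,
$$d_t\ge\frac{c\,(q_t+\delta^\kappa)r_t}{L^2\sqrt{T(q_t+\delta^\kappa)}}\ge\frac{c\,r_t}{L^2}\sqrt{\frac{\delta^\kappa}T}=\frac{c\,r_t}{L^2\,\delta T}.$$
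Thus $\sum_{t<\tau}r_t\le CL^3\delta T$. By (19), the remaining rounds cost at most $2\delta T$. This proves the upper bound for bounded weights.

### B.3 Singular weights

Here $c\le w(p)\le w(1)p^{-1/2}$. Fix $\nu\in(0,1/10)$. Use $b_t=0$ and $\eta_t=\eta:=T^{-1/2-4\nu}$, except that $\eta_t=0$ whenever $\min_ip_{i,t}<T^{-1-2\nu}$.

Then $\|\Delta\theta\|\le CT^{-3\nu}$ and $\mathbb E_t\|\Delta\theta\|^2\le C\eta^2$. Lemma 6 with $\sigma=T^{-3\nu}$, applied to the logits and to $\log r$, gives
$$\|\theta_t-y_t\|\le1,\qquad r_t\le(1+T^{-2\nu})r_s\quad(s\le t).\tag{25}$$
Let $\tau$ be the first round with $r<T^{-1/2}$ or $\max_iy_i>\nu\log T$, or $T+1$ if there is none.

**Bounds before $\tau$.** If $y_k\le-\log T$, then (15) with $a=1/2$ gives
$$|\Delta y_k|\le CT^{-1/2}e^{-y_1/2}\eta_th_1\le Ce^{-y_1/2}\Delta y_1.$$
By (16), $y_k\ge-\log T-C$ up to time $\tau$. Hence $p_k\ge cT^{-1-\nu}$, and the step is never set to zero before $\tau$. Moreover $p_1\ge cT^{-\nu}$, so $\Delta y_1\ge cT^{-\nu}\eta r$. Summing gives
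$$\eta\sum_{t<\tau}r_t\le CT^\nu L.\tag{26}$$
For $t\ge t_i$, (25) gives $\mu_i-J_t\le T^{-2\nu}r_t$. By (26), the upward moves of $y_i$ between $t_i$ and $\tau$ total at most one.

**The logits stay low.** Order the arms by decreasing mean. Put
$$U_i=\max_{t\le\tau}y_{i,t}-\vartheta_i,\qquad D_k=\eta\sum_{t<\tau}g_{k,t}^-=\sum_{t<\tau}\frac{(\Delta y_{k,t})^-}{w(p_{k,t})}.$$
Before $t_i$, only arms $k>i$ can have $g_k<0$. In those rounds,
$$\Delta\log\sum_je^{y_j}\le C\sum_jp_j(\Delta y_j)^+\le C\eta\sum_jg_j^+=C\eta\sum_{k>i}g_k^-.$$
Therefore
$$U_i\le C+C\sum_{k>i}D_k.\tag{27}$$

For $\zeta\in(0,1)$, let $\omega=\inf_{p\le\zeta}w(p)$. The downward moves of $y_k$ total at most $U_k+\log T+C$. Those made while $p_k>\zeta$ start above $\log\zeta-C$, so they total at most $U_k+\log(1/\zeta)+C$. Hence
$$D_k\le C\big(1+U_k+\log(1/\zeta)\big)+\frac{\log T}\omega.$$
Combine this with (27) and induct downward from $i=K$. This gives
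$$\max_iU_i\le C\Big(1+\log\frac1\zeta+\frac{\log T}\omega\Big),$$
with $C$ independent of $\zeta$. Since $w$ diverges at zero, we can fix $\zeta$ with $C/\omega<\nu/2$. For large $T$, the threshold $\nu\log T$ is then not crossed by time $\tau$.

Thus either $\tau=T+1$ or $r_\tau<T^{-1/2}$. By (25) and (26), $R_T\le CT^{1/2+5\nu}L$. As $\nu$ is arbitrary, $\mathcal M_{P_w}\le T^{1/2+o(1)}$.

### B.4 Matching lower bounds

For bounded type, $P_w$ is regular and $G^\ell=w(0)I+w(1)\mathbf1\mathbf1^\top$. So (3) gives $\kappa=(K-2)w(1)/w(0)$. The left side of (4) equals
$$h_\ell-h_j+\mathbf1\{j=k\}w(p_k),$$
which is at least $(1-e^{-ax})h_\ell\ge c$ by (15). Theorem 1 gives the stated lower bound.

For singular type, use the standard fact that every bandit algorithm has regret at least $c\sqrt T$ on some Bernoulli instance with a unique best arm (Auer et al., 2002). This proves Theorem 2. ∎

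## C DENSE PRECONDITIONERS

### C.1 Constant matrices

Let $\mathcal L=(\Pi P\Pi)^+$. Its rows sum to zero, so $\sum_{k\ne\ell}\mathcal L_{ik}(e_k-e_\ell)=\mathcal Le_i$. It follows that $H=(G^\ell)^{-1}$ is $\mathcal L$ with row and column $\ell$ deleted. The ratio in Theorem 1 is
$$\lambda_{i\ell}=-\mathcal L_{i\ell}/\mathcal L_{ii},\qquad\text{and}\qquad\sum_{\ell\ne i}\lambda_{i\ell}=1.$$
This is Fiedler's correspondence between simplices and weighted graphs (Fiedler, 2011).

**Case 1. No off-diagonal entry of $\mathcal L$ is positive.** Then $\mathcal L$ is the Laplacian of a weighted graph, which is connected because $\mathcal L$ has rank $K-1$.

If the graph is complete, choose $(i,\ell)$ to minimize $\lambda_{i\ell}$. The minimum is at most $1/(K-1)$. By symmetry of $\mathcal L$, equality forces $\mathcal L$ to be a multiple of $\Pi$.

If the graph is not complete, choose $i$ and $\ell$ at maximal graph distance. Then $\lambda_{i\ell}=0$. Deleting $\ell$ leaves the graph connected, because no shortest path from $i$ to another vertex passes through $\ell$.

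In either situation, $H$ is irreducible and positive definite, with nonpositive off-diagonal entries. Such a matrix has an entrywise positive inverse (Berman & Plemmons, 1994, Chapter 6). Theorem 1 applies and gives the claim.

**Case 2. Some $\mathcal L_{i\ell}>0$ with $i\ne\ell$.** We show that regret is linear on an open set of starts. The argument follows the maximum-margin direction, as in the implicit-bias analysis of Soudry et al. (2018).

Choose vectors $a_k\in\mathbb R^{K-1}$, $k\ne\ell$, with Gram matrix $G^\ell$. Define $\omega$ by $x_k:=\theta_\ell-\theta_k=\langle a_k,\omega\rangle$. Its increments are bounded, and while $\ell$ leads,
$$\mathbb E_t\Delta\omega=\eta\sum_{k\ne\ell}p_k(J-\mu_k)a_k,\qquad\mathbb E_t\|\Delta\omega\|^2\le C\eta q.$$

Let $m\mathbf n$, with $m>0$ and $\|\mathbf n\|=1$, be the point of smallest norm in the convex hull of the $a_k$. Then $\langle a_k,\mathbf n\rangle\ge m$ for all $k$. If equality held for every $k$, the convex coefficients of this point would be $m^2H\mathbf1$. Their $i$th entry would be $-m^2\mathcal L_{i\ell}<0$, which is impossible. So some arm $j$ has $\langle a_j,\mathbf n\rangle>m$. Give arm $j$ mean $3/4$, arm $\ell$ mean $1/2$, and all other arms mean $1/4$.

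Put $A=\langle\omega,\mathbf n\rangle$ and $\omega_\perp=\omega-A\mathbf n$. Define
$$N=\sqrt{\|\omega_\perp\|^2+N_0^2},\qquad U=N-\beta A.$$
On $\{U<0\}$ we have $\|\omega_\perp\|\le\beta A$ and $A\ge N_0/\beta$. For small fixed $\beta$, this implies
$$mA/2\le x_{\min}\le mA,\qquad x_j\ge(m+c)A.$$
The upper bound on $x_{\min}$ holds because $m\mathbf n$ is a convex combination of the $a_k$. For large $N_0$, it follows that $q$ is small, $J\ge3/8$ and $p_j\le qe^{-cA}$. Hence $\mathbb E_t\Delta A\ge c\eta q$.

For $k\ne j,\ell$, we have $0<J-\mu_k\le1$ and
$$\langle\omega_\perp,a_k\rangle\le x_k-x_{\min},\qquad p_k\le qe^{-(x_k-x_{\min})}.$$
Each such arm contributes at most $\eta q$ to $\mathbb E_t\langle\omega_\perp,\Delta\omega\rangle$. Arm $j$ contributes at most $C\eta qAe^{-cA}\le C\eta q$. Using $\Delta N\le\Delta(N^2)/(2N)$, we get $\mathbb E_t\Delta N\le C\eta q/N_0$.

For large $N_0$, therefore, $\mathbb E_t\Delta U\le-c\eta q$ and $\mathbb E_t(\Delta U)^2\le C\eta q$ on $\{U<0\}$. So for a small constant $s>0$, the process $e^{sU}$, stopped when $U\ge0$, is a supermartingale under every controller. From any start with $e^{sU}<1/2$, arm $\ell$ leads forever with probability at least $1/2$. Thus $R_T\ge cT$. This proves Theorem 3. ∎

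### C.2 The damped natural gradient

**Lower bound.** The matrix $P=(F+\varepsilon I)^{-1}$ is regular and equals $I/\varepsilon$ at each corner, so $\rho=1/2$. Let $\pi$ be the probability vector with $\pi_i\propto p_i/(p_i+\varepsilon)$. Then $(F+\varepsilon I)\pi$ is a multiple of $p$ with coordinate sum $\varepsilon$, so it equals $\varepsilon p$. Since $Fe_k=p_k(e_k-p)$,
$$P(p)(p-e_k)=\frac{\pi-e_k}{p_k+\varepsilon}.$$
When $\ell$ leads by a fixed margin, $\pi_\ell-\pi_j\ge c$ for all $j\ne\ell$. Hence (4) holds, and Theorem 1 applies with $\kappa=K-2$.

**Upper bound.** Use (5). The coordinates $\zeta_i=\theta_i+p_i/\varepsilon$ satisfy
$$\dot\zeta=(I+F/\varepsilon)Pg=g/\varepsilon.$$
Moreover, $e^{\zeta_k-\zeta_1}$ is within a factor $E=e^{1/\varepsilon}$ of $p_k/p_1$. Define the tame function
$$\Psi=\sum_{k\ne1}\log\big(\varrho+e^{\zeta_k-\zeta_1}\big),\qquad\varrho=\frac{r+1/T}{EK}.$$
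This adapts the product potential of Jia & Ouyang (2026), with the current suboptimality in place of a fixed gap.

Let $s_k=e^{\zeta_k-\zeta_1}/(\varrho+e^{\zeta_k-\zeta_1})$, so that $(1-s_k)p_k\le E\varrho p_1$. Since $\dot r\le0$ and $g_1=p_1r\ge0$,
$$\varepsilon\dot\Psi\le\sum_{k\ne1}s_kg_k=-g_1-\sum_{k\ne1}(1-s_k)g_k\le-p_1r+(K-1)E\varrho p_1\le-\frac{p_1r}K+\frac1T.$$
Lemma 6 and the bound $\Psi\ge-CL$ now give
$$\sum_{t\le T}\eta_tp_{1,t}r_t\le CL,\qquad\prod_{k\ne1}\Big(r+\frac{p_k}{p_1}\Big)\le C\ \text{ in every round}.\tag{28}$$

The product bound implies
$$p_1\ge cr^{K-2},\qquad p_1^2\ge cq\,r^{K-2}.$$
Both are immediate if arm 1 leads. Otherwise, bound the leader's factor below by $1/(Kp_1)$ and every other factor by $r$. This gives the first inequality, and also the second if arm 1 is the runner-up. In the remaining case, also bound the runner-up's factor below by $q/(Kp_1)$.

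Let $\delta=T^{-1/K}$. In rounds with $r\ge\delta$, these inequalities give $(1+Tq)/p_1^2\le C(\delta T)^2$, so $\eta p_1\ge c/(L^2\delta T)$. By (28), such rounds cost at most $CL^3\delta T$. The other rounds cost at most $\delta T$. This proves Theorem 4. ∎

### C.3 Nonpositive score correlations

By (2), the derivative of $\log p_1$ in the mean direction is
$$\sum_{k\ne1}G_{1k}(p)\,p_k(\mu_k-\mu_1)\ge0.$$
Lemma 6 therefore gives $p_{1,t}\ge c$ throughout. For $\Psi=\log(r+1/T)$, regularity then yields
$$\dot\Psi=-\frac{g^\top Pg}{r+1/T}\le-\frac{c\,r^2}{r+1/T}\le-c\,(r-1/T).$$
Since $|\Psi|\le CL$, another application of Lemma 6 gives $\sum_t\eta_tr_t\le CL$. Under (5), $\eta_t\ge c/(L^2\sqrt T)$. Hence $R_T\le C\sqrt TL^3$.

For $P=I-pp^\top/\|p\|_2^2$ we have $Pp=0$, so $G_{jk}=-p_jp_k/\|p\|_2^2\le0$ for $j\ne k$. If $v\perp\mathbf1$, then $\langle v,p\rangle^2\le\|v\|_2^2(\|p\|_2^2-1/K)$. Thus $v^\top Pv\ge\|v\|_2^2/K$, and $P$ is regular. This proves Proposition 5. ∎
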